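# Koopman-informed recurrent neural networks converge without a bounded Koopman operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman-informed recurrent neural network lifts the state of a dynamical system through a sampled hidden layer and advances it with a single matrix fitted by least squares. The existing guarantee says that some hidden layer forecasts accurately in the limit of infinite data. It assumes a bounded Koopman operator and a nondegeneracy condition that excludes ReLU. We remove both assumptions and account for the sampling of neurons and data. Our main tool is a rule that decides when to stop each training trajectory. For $M$ neurons and horizon $T$, it collects $O(TM\log(MT))$ snapshots, and the forecast error is at most $18\sqrt T$ times a sum of best approximation errors. This holds for every Borel map, every distribution of initial states and every hidden layer. Sampled tanh and ReLU networks are therefore consistent for all Borel systems on the state space. We also treat the unmodified method with independent snapshots from a density bounded above and below. There, polynomially many snapshots give uniform convergence of tanh networks for every smooth system, at the rate $\exp(-cM^{1/d})$ for analytic systems in dimension $d$.

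## 1 Introduction

Forecasting a dynamical system from data requires a model that stays accurate when it is applied repeatedly. Bolager et al. (2026) build such a model without gradient descent. Their *Koopman-informed recurrent neural network* (KIRNN) samples a hidden layer $\mathcal F_M$ from pairs of states (Bolager et al., 2023). It then fits a matrix $K$ by extended dynamic mode decomposition, or EDMD (Williams et al., 2015), together with a readout $C$.

Their Theorem 1 builds on Korda and Mezić (2018). Let $F$ be the evolution map, $\mu$ the data distribution and $f\in L^2(\mu)$. The theorem states that for every $\epsilon>0$ and $T$ there exist a layer and a readout such that, with $K$ fitted to $N$ snapshots,

$$\lim_{N\to\infty}\int|CK^t\mathcal F_M-f\circ F^t|^2\,d\mu<\epsilon,\qquad 1\le t\le T.\tag{1}$$

It assumes that the Koopman operator $\mathcal Kg=g\circ F$ is bounded on $L^2(\mu)$, and that no nontrivial combination of neurons vanishes on a set of positive measure. The first assumption fails for the logistic map with uniform data, and the second fails for ReLU. The theorem gives no sample size and does not say that sampling finds a suitable layer. Its authors ask for versions that cover ReLU and the sampling step.

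We strengthen (1) in two settings, keeping their least-squares formulas.

- **Training trajectories can be chosen.** No assumption on $F$ or $\mu$ is needed. Theorem 1 gives a finite-sample bound with absolute constants, nearly linear sample size in $M$, and polynomial error amplification in $T$. Theorem 2 deduces consistency of sampled tanh and ReLU networks for every Borel map.
- **Only independent snapshots are given.** Theorem 3 gives a finite-sample bound in the supremum norm, with neurons sampled from the training data itself. Corollary 4 shows that smoothness of $F$ can replace boundedness of $\mathcal K$, and gives rates.

Finite-data bounds for EDMD with a fixed dictionary are given by Nüske et al. (2023). The recent bounds of Fassler et al. (2026) concern one application of the operator. They depend on the supremum of the orthonormalized dictionary, and include super-polynomial rates for polynomial dictionaries. Uniform bounds are known for kernel EDMD on an invariant native space (Köhne et al., 2025) and for Bernstein operators in place of least squares (Yadav and Mauroy, 2025). Tan et al. (2026) avoid powers of $K$ by fitting the multi-step map directly. We know of no earlier bound for the powers of the least-squares matrix with constants independent of the map, the measure and the dictionary.

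For random features, Fu and Wang (2026) and Ming and Yu (2026) prove Sobolev and spectral approximation rates. Ballarin et al. (2026) handle ill-conditioning by ridge regularization and obtain uniform bounds under stability conditions. For Theorem 3 we prove stability without regularization, through an inverse inequality. Liu et al. (2026) prove an inequality of this type for ReLU$^k$ networks with fixed parameters, and Bi and Deng (2026) use the poles of tanh in conditioning estimates.

The stopping rule draws on ideas from reinforcement learning and experimental design. Projected iterations are stable under an invariant measure (Tsitsiklis and Van Roy, 1997), and Kolter (2011) enforces a related matrix inequality by reweighting data. Selecting points by leverage and counting them with a determinant is standard (Abbasi-Yadkori et al., 2011; Cohen et al., 2016; Yin et al., 2022). Our rule also subtracts from the matrix whenever a trajectory stops. This controls all endpoints jointly and keeps $M$ out of the stability constant.

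Section 2 introduces the framework and states the results. Section 3 gives examples and Section 4 discusses limitations. Appendix A lists the classical tools we use, and Appendix B contains the proofs.

## 2 Mathematical framework

Let $\mathcal H\subset\mathbb R^d$ be compact, $\mu$ a Borel probability measure on $\mathcal H$, and $F:\mathcal H\to\mathcal H$ a Borel map. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, $\|\cdot\|_\infty$ for the supremum over $\mathcal H$, and $|\cdot|$ for the Euclidean norm. Observables are real Borel functions. Vector-valued observables, including the state itself, are treated coordinate by coordinate.

**Definition 1.** A hidden layer is a map $\mathcal F_M=(\psi_1,\dots,\psi_M)^\top$ with $\psi_j(h)=\sigma(w_j\cdot h+b_j)$. Given snapshots $H=[h_1,\dots,h_N]$ and $H'=[F(h_1),\dots,F(h_N)]$, the KIRNN forecast of an observable $f$ is

$$\hat f_t=CK^t\mathcal F_M,\qquad K=\mathcal F_M(H')\mathcal F_M(H)^+,\qquad C=f(H)\mathcal F_M(H)^+.$$

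Functions are applied to $H$ column by column, and $^+$ denotes the pseudoinverse.

Every forecast lies in $V_M=\operatorname{span}\{\psi_1,\dots,\psi_M\}$. We compare its error with

$$E_M(u)=\min_{v\in V_M}\|u-v\|_\infty .$$

### 2.1 Sampling the hidden layer

As in Bolager et al. (2023), a pair of distinct states $(x,y)$ defines a neuron by

$$w=s_1\frac{y-x}{|y-x|^2},\qquad b=s_2-w\cdot x.\tag{2}$$

We take either $\sigma=\tanh$ with fixed $s_1\ne0$ and $s_2\in\mathbb R$, or $\sigma=\mathrm{ReLU}$ with $s_1=1$ and $s_2=0$. Statements about sampled layers use the following condition.

**Assumption 1.** The set $\mathcal H$ is a finite union of compact sets, each star-shaped with respect to every point of some ball of radius $r_0>0$.

Convex bodies satisfy this. So does the closed $\epsilon$-neighborhood of any compact set, as one sees by covering that set with finitely many balls of radius $\epsilon/2$. In particular, all state spaces allowed in (1) are included.

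### 2.2 Choosing the training trajectories

Put $P(h)=\mathcal F_M(h)\mathcal F_M(h)^\top$ and

$$\Sigma=\int P\,d\mu,\qquad G=\sum_{n=1}^NP(h_n),\qquad G'=\sum_{n=1}^NP(F(h_n)).$$

Determinants and inverses are taken on the linear span of $\mathcal F_M(\mathcal H)$, and $\preceq$ is the semidefinite order.

Errors propagate stably if $G'\preceq\kappa^2G$ with $\kappa$ close to one. Along a trajectory every output is also an input, except for the endpoint. It is therefore enough that the inputs dominate the endpoints. The algorithm below keeps track of this in a matrix $Q$.

> **Algorithm 1.** Training data for a layer $\mathcal F_M$, horizon $T\in\mathbb N$, confidence parameter $\delta$, and $J$ trajectories.
>
> 1. Let $J_0=M+\lceil8M\log(M/\delta)\rceil$. Choose *anchors* $h_1,\dots,h_{J_0}\in\mathcal H$, repetitions allowed, that maximize $\det\sum_{j\le J_0}P(h_j)$. Draw $h_{J_0+1},\dots,h_J$ independently from $\mu$.
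> 2. Record the snapshots $(h_j,F(h_j))$ for $j\le J$, and place their outputs in a first-in first-out queue. Set $G_0=J^{-1}\sum_{j\le J}P(h_j)$ and $Q=G_0$.
> 3. While the queue is nonempty, remove its first state $h$.
>    - If $2T\,P(h)\preceq Q$, *stop* this trajectory and set $Q\leftarrow Q-T\,P(h)+G_0$.
>    - Otherwise *extend* it: record $(h,F(h))$, append $F(h)$ to the queue, and set $Q\leftarrow Q+P(h)$.

The anchors depend on the layer and on $\mathcal H$, but not on $F$ or $\mu$. Nothing in the algorithm depends on $f$.

**Theorem 1.** *Let $F$ be any Borel map, $\mu$ any probability measure, and $\mathcal F_M:\mathcal H\to\mathbb R^M$ any continuous map. Let $0<\delta\le1/2$ and $J\ge20M\log(2MT/\delta)$. Then Algorithm 1 records $N<6TJ$ snapshots. With probability at least $1-\delta$, for all bounded $f$ and all $0\le t\le T$,*

$$\|\hat f_t-f\circ F^t\|_2\le18\sqrt T\,\sum_{k=0}^tE_M(f\circ F^k).\tag{3}$$

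The powers of one matrix thus compete with separate best approximations at each time. This is also an improvement when $\mathcal K$ is bounded, since the proof of (1) amplifies errors by $\|\mathcal K\|^T$.

For discontinuous systems the right side of (3) need not tend to zero. The forecasts still converge.

**Theorem 2.** *Let Assumption 1 hold. Construct tanh or ReLU neurons by (2) from independent pairs, whose common law has support $\mathcal H^2$ and no mass on the diagonal. Run Algorithm 1 with fixed $T$ and $\delta=1/M$. If $M\to\infty$ and $J/(M\log M)\to\infty$, then for every Borel map $F$, every $\mu$ and every bounded $f$,*

$$\max_{t\le T}\|\hat f_t-f\circ F^t\|_2\to0\quad\text{in probability.}$$

*Outline of the proofs.* The details are in Appendix B.1.

- Lemma 1 bounds the error on the training states whenever $G'\preceq\kappa^2G$.
- Lemma 2 shows that the anchors let us pass from the training states to $\mu$.
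- Lemma 3 shows that the rule enforces $G'\preceq(1+1/T)G$ and visits few states at late times.
- Lemma 4 shows that sampled layers approximate continuous functions. Since late times are rare, this suffices for Borel functions too.

**Remark.** Suppose $f$ is unbounded but $f\circ F^t\in L^2(\mu)$ for $t\le T$. Fitting $C$ to a truncation of $f$ then gives any prescribed accuracy, by dominated convergence.

### 2.3 The role of smoothness

We now return to independent snapshots, with no anchors and no extensions.

**Assumption 2.**

1. The measure $\mu$ has a density on $\mathcal H$ bounded above and away from zero, and $h_1,\dots,h_N$ are independent with law $\mu$.
2. Given the data, the $M$ pairs in (2) are drawn independently among the $(h_i,h_j)$ with $i\ne j$, with probabilities proportional to $q(h_i,h_j)$. Here $q\ge0$ is bounded, Borel and not almost everywhere zero. If all weights vanish, the layer is arbitrary.

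The second point covers uniform sampling. For nonconstant Lipschitz $F$ it also covers the weight $q(x,y)=|F(y)-F(x)|/|y-x|$ used by Bolager et al. (2026).

From now on, $A$ and $c$ are positive constants that may change from line to line. They and the threshold $M_0$ may depend on $\mathcal H$, $\mu$, the sampling law and $s_1,s_2$. In Corollary 4 they may also depend on $F$ and $f$. They never depend on $M,N,\delta,t$ or $T$ unless indicated.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with tanh or ReLU neurons.*

*(a) Let $M\ge M_0$, $M^{-2}\le\delta\le1/2$ and $N\ge(M/\delta)^{2d+4}$. With probability at least $1-\delta$, for all bounded $f$ and all $t\ge0$,*

$$\|\hat f_t-f\circ F^t\|_\infty\le\sum_{k=0}^t(M/\delta)^{(d+2)(t-k+1)}E_M(f\circ F^k).\tag{4}$$

*(b) Suppose that $\mathcal K$ is bounded and $q>0$ almost everywhere. If $M\to\infty$ and $N\ge M^{2d+5}$, then $\|\hat f_t-f\circ F^t\|_2\to0$ in probability for every $f\in L^2(\mu)$ and every $t$.*

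**Remark.** The conclusion of (b) holds for arbitrary $\mu$ if $\mathcal K$ is bounded, the layer is sampled as in Theorem 2 independently of the data, and $N\to\infty$ is taken first. This recovers (1) for sampled layers, without the nondegeneracy condition.

Part (a) places no condition on $\mathcal K$. Each step costs a power of $M$, which smoothness compensates for. We call a map *smooth* if it extends to a $C^\infty$ map on $\mathbb R^d$, and *analytic* if it extends holomorphically to a complex neighborhood of $\mathcal H$.

**Corollary 4.** *Let $\sigma=\tanh$. In the setting of Theorem 3(a), the following hold with probability at least $1-\delta$.*

1. *If $F$ and $f$ are smooth, then $\|\hat f_t-f\circ F^t\|_\infty\le A_{t,s}M^{-s}$ for all $t$ and $s$.*
2. *If $F$ and $f$ are analytic, then there is $L\ge1$, depending on $F$, such that for all $t$,*
$$\|\hat f_t-f\circ F^t\|_\infty\le M^{A(t+1)}\exp(-cL^{-t}M^{1/d}).$$

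*In the setting of Theorem 1, let Assumption 1 hold, let the pairs be independent and uniform on $\mathcal H^2$, and let $F,f$ be analytic. Then for $M\ge M_0$ the right side of (3) is at most $AMT^{3/2}\exp(-cL^{-t}M^{1/d})$, with probability at least $1-e^{-cM}$.*

*Outline of the proofs.* The details are in Appendices B.2 and B.3.

- Lemma 5 replaces pairs drawn from the data by independent pairs.
- Lemma 6 bounds the supremum norm on $V_M$ by a power of $M$ times the $L^2$ norm.
- Lemma 7 transfers this bound to the training states.
- Lemma 8 shows that a sampled tanh layer resolves all frequencies up to order $M^{1/d}$.

## 3 Examples

**Maps with critical points.** Let $F(h)=4h(1-h)$ on $[0,1]$ with uniform $\mu$. The interval $[1-s,1]$ has a preimage of length $\sqrt s$, so $\mathcal K$ is unbounded and the theorem behind (1) does not apply. Corollary 4 gives uniform error at most $e^{-c_tM}$ for each fixed $t$ and large $M$, for the unmodified method.

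**Trajectories are necessary in Theorem 2.** Let $\mu$ be uniform on $[0,1]$, let $T\ge2$, and fix distinct $p_1,\dots,p_{T-1}\in(0,1)$. For $i\in\{0,1\}$, let $F_i$ act by $p_1\mapsto\dots\mapsto p_{T-1}\mapsto i$ and send all other points to $p_1$. Trajectories of fewer than $T$ steps from random initial states almost surely agree for the two systems. Yet $F_i^T=i$ almost everywhere, so no method using only such data is consistent for both.

**The exponent $1/d$ is optimal.** Let $F$ be the identity and $\mu$ uniform on a cube. For any $M$-dimensional space there is a polynomial of degree $k\le AM^{1/d}$ and unit $L^2$ norm orthogonal to it. After multiplication by $A^{-k}$, this polynomial is bounded by one on a fixed complex neighborhood. So no layer of width $M$ has worst-case error below $\exp(-AM^{1/d})$ over such observables.

## 4 Conclusion

Convergence of KIRNNs does not require a bounded Koopman operator. When trajectories can be chosen, a stopping rule makes the fitted model stable for every Borel system, at nearly linear cost in the width. With independent snapshots, smoothness suffices for tanh networks. Both results account for the random layer and for finite data.

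Algorithm 1 requires starting the system at chosen anchors. Finding them is an optimization problem whose cost we have not bounded, although the proof only needs a nonzero determinant that no single exchange increases. All results assume noise-free data and exact arithmetic. The exponent $2d+4$ in Theorem 3 is not optimized.

We do not know whether independent snapshots suffice for every continuous map. Controlled systems are not treated here.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Apraiz, L. Escauriaza, G. Wang, C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.* 16, 2014.
- G. Ballarin, L. Gonon, L. Grigoryeva. Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410, 2026.
- R. Bi, W. Deng. Fully deterministic shallow neural networks with localized activations: condition number estimates. arXiv:2610.09357, 2026.
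- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
- E. L. Bolager, I. Burak, C. Datar, Q. Sun, F. Dietrich. Sampling weights of deep neural networks. *NeurIPS*, 2023.
- E. L. Bolager, A. Čukarska, I. Burak, Z. Monfared, F. Dietrich. Koopman-informed recurrent neural networks. *TMLR*, 2026. arXiv:2410.23467.
- A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.
- M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.
- D. Fassler, R. Morris, J. Bramburger, S. Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817, 2026.
- V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- Z. Fu, Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.
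- F. Köhne, F. Philipp, M. Schaller, A. Schiela, K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.* 24, 2025.
- J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.
- M. Korda, I. Mezić. On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.* 28, 2018.
- X. Liu, T. Mao, J. Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687, 2026.
- V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
- P. Ming, H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
- F. Nüske, S. Peitz, F. Philipp, M. Schaller, K. Worthmann. Finite-data error bounds for Koopman-based prediction and control. *J. Nonlinear Sci.* 33, 2023.
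- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- W. G. Y. Tan, L. Zhou, R. D. Braatz, J. Drgona, L. Wu. Least-squares multi-step Koopman operator learning for model predictive control. arXiv:2601.11901, 2026.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
- S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Math.* 11, 1999.
- D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.
- M. Williams, I. Kevrekidis, C. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. *J. Nonlinear Sci.* 25, 2015.
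- R. Yadav, A. Mauroy. Approximation of the Koopman operator via Bernstein polynomials. *Commun. Nonlinear Sci. Numer. Simul.* 147, 2025.
- D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

# Appendix

## A Tools from probability and approximation theory

**(T1) Matrix Chernoff bounds.** Let $X_j$ be independent random $M\times M$ matrices with $0\preceq X_j\preceq\rho S$ for a fixed matrix $S$. If $\mathbb E\sum X_j=S$, then $\sum X_j\succeq S/2$ with probability at least $1-Me^{-1/(8\rho)}$. If $\mathbb E\sum X_j\preceq S$, then $\sum X_j\preceq2S$ with at least the same probability. This is Theorem 1.1 of Tropp (2012), after normalizing $S$ to the identity on its range. For the second statement, add deterministic summands to make the mean equal to $S$.

**(T2) Two-constants theorem** (Ransford, 1995). For $R\ge1$ there is $\vartheta\in(0,1)$ with the following property. Let $\Phi$ be holomorphic with $|\Phi|\le b_1$ on $|z|\le2R$, and $|\Phi|\le b_0\le b_1$ on $[-1,1]$. Then $|\Phi|\le b_0^\vartheta b_1^{1-\vartheta}$ on $|z|\le R$.

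**(T3) Propagation of smallness** (Vessella, 1999; Apraiz et al., 2014). Let $\Phi$ be holomorphic and bounded by one on $\{z\in\mathbb C^p:|\operatorname{Im}z|<r\}$. Let $B\subset\mathbb R^p$ be a ball and $Y\subset B$ a set of volume at least $v>0$. Then $\sup_B|\Phi|\le A(\sup_Y|\Phi|)^\vartheta$, where $A,\vartheta>0$ depend only on $p,r,B,v$.

**(T4) Random nets** (Blumer et al., 1989). Let $\mathcal S$ be a vector space of measurable functions, $\Theta$ a measurable set and $\eta\in\mathbb R$. The sets $\Theta\cap\{\phi>\eta\}$, $\phi\in\mathcal S$, have VC dimension at most $\dim\mathcal S+1$. Consequently, there is an absolute $c>0$ such that the following holds for large $M$ and $\dim\mathcal S\le cM$. With probability at least $1-e^{-cM}$, an independent sample of size $M$ meets every such set of probability greater than $1/8$.

**(T5) Polynomials.** A function holomorphic and bounded by one in the Bernstein ellipse of parameter $\rho>1$ is within $4\rho^{-k}/(\rho-1)$ of its degree $k$ Chebyshev interpolant on $[-1,1]$ (Trefethen, 2013). Applied in each variable, this gives geometric convergence of tensor interpolation on a cube. On a convex body containing a ball of radius $r_0$, a polynomial $p$ of degree $k$ satisfies $\sup|\nabla p|\le2k^2r_0^{-1}\sup|p|$ (Wilhelmsen, 1974).

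## B Theory

Write $u_t=f\circ F^t$. Given comparison functions $v_t\in V_M$, put

$$r_t=u_t-v_t,\qquad g_t=\hat f_t-v_t\in V_M.$$

The forecast error is $g_t-r_t$. For $g=a^\top\mathcal F_M$ we have $|g(H)|^2=a^\top Ga$, $|g(H')|^2=a^\top G'a$ and $\|g\|_2^2=a^\top\Sigma a$.

### B.1 Chosen trajectories

**Lemma 1.** *For any snapshots, $|g_0(H)|\le|r_0(H)|$, and for $t\ge1$,*

$$|g_t(H)|\le|g_{t-1}(H')|+|r_{t-1}(H')|+|r_t(H)|.\tag{5}$$

*If $G'\preceq\kappa^2G$ with $\kappa\ge1$, then*

$$|g_t(H)|\le\kappa^t\sum_{k=0}^t\big(|r_k(H)|+|r_k(H')|\big).\tag{6}$$

*Proof.* The matrix $\Pi=\mathcal F_M(H)^+\mathcal F_M(H)$ is an orthogonal projection, and $v(H)\Pi=v(H)$ for $v\in V_M$. By Definition 1, $\hat f_0(H)=f(H)\Pi$ and $\hat f_t(H)=\hat f_{t-1}(H')\Pi$. Since $u_{t-1}(H')=u_t(H)$,

$$g_0(H)=r_0(H)\Pi,\qquad g_t(H)=\big[g_{t-1}(H')-r_{t-1}(H')+r_t(H)\big]\Pi .$$

This gives (5), and (6) follows by induction. ∎

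The next lemma uses the exchange argument for optimal designs (Fedorov, 1972; Madan et al., 2019).

**Lemma 2.** *Under the hypotheses of Theorem 1, $P(h)\preceq JG_0$ for all $h\in\mathcal H$. With probability at least $1-\delta$, we also have $\Sigma\preceq4G_0$.*

*Proof.* Let $G_a=\sum_{j\le J_0}P(h_j)$, which has positive determinant. Fix $h$ and set $G_+=G_a+P(h)$. Give each of these $J_0+1$ states $x$ the leverage $\mathcal F_M(x)^\top G_+^{-1}\mathcal F_M(x)$. The leverages sum to at most $M$. Deleting a state of leverage $\ell$ multiplies $\det G_+$ by $1-\ell$. By the choice of anchors, $h$ has the smallest leverage, which is therefore at most $M/(J_0+1)$. Thus $P(h)\preceq\frac M{J_0+1}(G_a+P(h))$, and so

$$P(h)\preceq\rho G_a,\qquad\rho=\frac M{J_0+1-M}\le\frac1{8\log(M/\delta)}\le1.$$

This proves the first claim.

The sum $JG_0$ has mean $S=G_a+(J-J_0)\Sigma$, and each summand is at most $\rho S$. By (T1), $JG_0\succeq S/2$ with probability at least $1-\delta$. The hypothesis on $J$ implies $J\ge2J_0$, so $S/2\succeq J\Sigma/4$. ∎

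We now analyze the stopping rule. A state reached as $F^k(h_j)$ from an initial state $h_j$ is said to have *depth* $k$. Let $N_k$ be the number of queue entries of depth at least $k$, so that $N_1=N$. Set $\Delta=M\log(6TJ^2)$.

**Lemma 3.** *Under the hypotheses of Theorem 1, for every outcome of the initial draws, Algorithm 1 terminates and*

$$N<6TJ,\qquad G'\preceq(1+1/T)G,\qquad N_{k+1}\le6TJe^{-k/(3T)}+3T\Delta\quad(k\ge0).$$

*Proof.* First, $\Delta\le J$. Indeed, let $\ell=\log(2MT/\delta)\ge\log4$. At $J=20M\ell$ we have $\log(6TJ^2)\le\log150+4\ell\le20\ell$, and $J/\log(6TJ^2)$ increases from there.

At a stop, $z=\mathcal F_M(h)$ satisfies $Tz^\top Q^{-1}z\le1/2$. Hence $Q-Tzz^\top$ is positive definite and

$$\det(Q-Tzz^\top+G_0)\ge(1-Tz^\top Q^{-1}z)\det Q\ge e^{-0.7}\det Q.$$

In particular, $Q\succeq G_0$ holds throughout. At an extension,

$$\det(Q+zz^\top)\ge\Big(1+\frac1{2T}\Big)\det Q\ge e^{0.4/T}\det Q.$$

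There are at most $J$ stops. When $n$ snapshots have been recorded, Lemma 2 therefore gives

$$G_0\preceq Q\preceq\big(1+J+J(n-J)\big)G_0\preceq Jn\,G_0 .$$

As long as $n\le6TJ$, the quantity $\log\det Q$ stays in an interval of length $\Delta$. Any run of consecutive steps with $R$ extensions and $S$ stops then satisfies

$$0.4\,R/T-0.7\,S\le\Delta.\tag{7}$$

If $n$ reached $6TJ$, the whole run up to that moment would have $R\ge5TJ$ and $S\le J$. Then (7) would give $1.3J\le\Delta$, a contradiction. So the algorithm terminates with $N<6TJ$.

Let $G_{\rm ext}$ and $G_{\rm stop}$ be the sums of $P(h)$ over the extensions and the stops. Then $G=JG_0+G_{\rm ext}$ and $G'=G_{\rm ext}+G_{\rm stop}$. At termination there have been exactly $J$ stops, so

$$G_0\preceq Q=G_0+G-T\,G_{\rm stop}.$$

Hence $G_{\rm stop}\preceq G/T$, which proves the second claim.

The queue processes states in order of depth. The steps at depth at least $k$ thus form one run, with $N_{k+1}$ extensions and $N_k-N_{k+1}$ stops. By (7), $N_{k+1}\le2T(N_k-N_{k+1})+3T\Delta$, that is,

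$$N_{k+1}-3T\Delta\le\frac{2T}{2T+1}\,(N_k-3T\Delta).$$

Iterating and using $2T/(2T+1)\le e^{-1/(3T)}$ gives the last claim. ∎

*Proof of Theorem 1.* On the event of Lemma 2, $J\Sigma\preceq4G$. Apply (6) with $\kappa^2=1+1/T$, so that $\kappa^t\le\sqrt e$ for $t\le T$. We obtain

$$\|\hat f_t-u_t\|_2\le\|r_t\|_2+\frac{2\sqrt e}{\sqrt J}\sum_{k=0}^t\big(|r_k(H)|+|r_k(H')|\big).\tag{8}$$

Let $v_k$ be a best uniform approximation of $u_k$. Both $|r_k(H)|$ and $|r_k(H')|$ are then at most $\sqrt{6TJ}\,E_M(u_k)$. Since $1+4\sqrt{6eT}\le18\sqrt T$, this gives (3). ∎

For Theorem 2 we need universality of sampled layers. This is essentially due to Bolager et al. (2023). We include a proof for our domains and without an output bias.

**Lemma 4.** *For layers sampled as in Theorem 2, almost surely $E_M(\varphi)\to0$ for every continuous $\varphi$.*

*Proof.* An infinite sequence of sampled pairs is almost surely dense, and a neuron depends continuously on its pair. By the Hahn–Banach theorem, it suffices to show that a signed measure $\nu$ on $\mathcal H$ annihilating all neurons (2) is zero.

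For tanh, let $\Phi(w,b)=\int\tanh(w\cdot h+b)\,d\nu(h)$. This function is real analytic and vanishes on the open set of parameters coming from interior pairs. So $\Phi\equiv0$. Write $\tanh z=\sum\tau_lz^l$. The partial fraction expansion of tanh gives $|\tau_l|\ge(2/\pi)^{l+1}$ for odd $l$. For a unit vector $\omega$, the Taylor coefficients of $s^l$ and $s^lb$ in $\Phi(s\omega,b)$ are

$$\tau_l\int(\omega\cdot h)^l\,d\nu\qquad\text{and}\qquad(l+1)\tau_{l+1}\int(\omega\cdot h)^l\,d\nu.\tag{9}$$

All moments of $\nu$ therefore vanish, and $\nu=0$.

For ReLU, let $\phi(s)=\int(\omega\cdot h-s)_+\,d\nu$. Since $\mathcal H$ is the closure of its interior, $\phi$ vanishes on the projection $\omega\cdot\mathcal H$. Subtracting the corresponding identity for $-\omega$ gives $\int(\omega\cdot h-s)\,d\nu=0$ for these $s$, and hence for all $s$. So $\phi$ vanishes to the left of the projection. It also vanishes to the right and is affine on each gap, so $\phi\equiv0$. Differentiating twice shows that every one-dimensional projection of $\nu$ is zero. Thus $\nu=0$. ∎

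*Proof of Theorem 2.* Assume $|f|\le1$. The growth condition on $J$ gives $J_0=o(J)$ and $\Delta=o(J)$, and the hypotheses of Theorem 1 hold for large $M$.

Fix $\epsilon>0$ and choose $k_0$ with $6Te^{-k_0/(3T)}\le\epsilon^2$. Continuous functions are dense in $L^2$ of a finite Borel measure. So for each $t\le T$ there is a continuous $\varphi_t$ with $|\varphi_t|\le1$ and

$$\sum_{k=0}^{k_0}\int(u_t-\varphi_t)^2\circ F^k\,d\mu\le\epsilon^2.$$

By Lemma 4, with probability tending to one there are $v_t\in V_M$ with $\|v_t-\varphi_t\|_\infty\le\epsilon$.

We bound the sum of $(u_t-\varphi_t)^2$ over all visited states. Wherever the rule stops the random trajectories, their states of depth at most $k_0$ contribute at most

$$\sum_{j=J_0+1}^J\sum_{k=0}^{k_0}(u_t-\varphi_t)^2(F^k(h_j))\le J(\epsilon^2+o_{\mathbb P}(1)),$$

by the law of large numbers. The remaining states number at most $(k_0+1)J_0+N_{k_0+1}\le J(\epsilon^2+o(1))$, by Lemma 3. Each contributes at most $4$.

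It follows that $J^{-1/2}|r_t(H)|$ and $J^{-1/2}|r_t(H')|$ are at most $(\sqrt5+\sqrt{6T})\epsilon+o_{\mathbb P}(1)$. Also $\|r_t\|_2\le2\epsilon$. By (8), the error is at most $A_T\epsilon+o_{\mathbb P}(1)$, and $\epsilon$ was arbitrary. ∎

### B.2 Independent snapshots

Assumptions 1 and 2 hold in this subsection. Normalize $q\le1$, and put

$$\bar q=\iint q\,d\mu\,d\mu,\qquad\pi=\bar q^{-1}q\,(\mu\otimes\mu),\qquad m=M/\delta.$$

**Lemma 5.** *The $M$ sampled pairs can be coupled with $M$ independent draws from $\pi$ so that they agree with probability at least $1-4M^2/(\bar q^2N)$.*

*Proof.* Generate the pairs by rejection: propose uniform ordered pairs of distinct indices, and accept each with probability $q(h_i,h_j)$. Let $k_*$ be the first proposal that reuses an index. Then $\mathbb P(k_*\le k)\le2k^2/N$.

Define a second sequence that uses the same proposed states before $k_*$ and fresh draws from $\mu\otimes\mu$ from then on, with the same acceptance variables. Its proposals are independent with law $\mu\otimes\mu$, and are independent of the indices. Its accepted pairs are thus independent with law $\pi$. The time $\tau$ of its $M$th acceptance is independent of $k_*$ and satisfies $\mathbb E\tau^2\le2M^2/\bar q^2$. The two layers agree if $\tau<k_*$, and $\mathbb P(k_*\le\tau)\le2\mathbb E\tau^2/N$. ∎

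**Lemma 6.** *Let $M\ge3$ and let the pairs be independent with law $\pi$. With probability at least $1-\delta/4$,*

$$\|g\|_\infty\le\Gamma\|g\|_2\quad\text{for all }g\in V_M,\qquad\Gamma=Am^{d+1}\log^dm.\tag{10}$$

*Proof.* We show that every $g=\sum a_j\psi_j$ is Lipschitz on convex subsets of $\mathcal H$ with constant $D\|g\|_\infty$, where $D=Am^{2+2/d}\log^2m$. This implies (10). Indeed, a maximum point of $|g|$ lies in a convex subset of $\mathcal H$ containing a ball of radius $r_0$. Shrinking this subset about the point by a factor $c/D$ gives a set of measure at least $cD^{-d}$ on which $|g|\ge\|g\|_\infty/2$.

*Step 1: probability estimates.* Write $\ell_j(h)=w_j\cdot h+b_j$ and $Z_j=\{\ell_j=0\}$. Under $\pi$, the vector $(x,y-x)$ has bounded density and bounded support. Hence, for any fixed $p\in\mathbb R^d$,

$$|w_j|\ge c,\qquad\mathbb P(|w_j|>s)\le As^{-d},\qquad\mathbb P(\operatorname{dist}(p,Z_j)<s)\le As.\tag{11}$$

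For the last bound, fix $y-x$. The event then confines $x$ to a slab of width $2s$.

We also use the following fact. If nonnegative variables $X_1,\dots,X_M$ satisfy $\mathbb P(X_j>s)\le\beta/s$, then

$$\sum_jX_j\le A\beta m\log m\quad\text{with probability at least }1-\delta/12.\tag{12}$$

To see this, truncate at $24\beta m$, which changes some $X_j$ with probability at most $\delta/24$. Each truncated mean is at most $A\beta\log m$, and Markov's inequality applies.

*Step 2: ReLU.* Let $x_j$ be the first state of the $j$th pair. Let $\gamma_j$ be its distance to the union of $\mathbb R^d\setminus\mathcal H$ and the hyperplanes $Z_l$, $l\ne j$.

Shrink a star-shaped piece of $\mathcal H$ about the center of its ball by the factor $1-s/r_0$. The remaining points have distance at least $s$ from $\mathbb R^d\setminus\mathcal H$, and the volume lost is at most $As$. Together with (11), this gives $\mathbb P(\gamma_j<s)\le AMs$. By (12), $\sum1/\gamma_j\le Am^2\log m$ with the required probability.

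On the ball of radius $\gamma_j$ about $x_j$, all neurons except $\psi_j$ are affine. The second difference of $g$ at $x_j$ in direction $w_j$ therefore gives $|a_j||w_j|\gamma_j\le4\|g\|_\infty$. Thus $\sum|a_j||w_j|\le D\|g\|_\infty$, as required.

*Step 3: coefficients of tanh networks.* Fix a ball $B(o,r_0)\subset\mathcal H$. Let $p_j$ be the orthogonal projection of $o$ onto $Z_j$, so that $|p_j-o|\le A$. Put $\lambda=m\log m$. By (11) and (12), with probability at least $1-\delta/4$,

$$\max_j|w_j|\le W:=Am^{1/d},\qquad\sum_j|w_j|\le A\lambda,\qquad|\ell_l(p_j)|\ge cm^{-2}\quad(l\ne j).$$

We claim that on this event

$$a:=\max_j|a_j|\le e^{A\lambda}\|g\|_\infty.\tag{13}$$

We may assume $a>\|g\|_\infty$. Choose $j$ with $|a_j|=a$, set $h(z)=o+r_0zw_j/|w_j|$, and consider the entire function

$$\Phi(z)=g(h(z))\prod_{l=1}^M\cosh\ell_l(h(z)).$$

Let $z_*$ solve $\ell_j(h(z_*))=\mathrm i\pi/2$, where $\pi$ here is the circle constant. Then $\operatorname{Re}h(z_*)=p_j$, and $|z_*|\le R$ for a constant $R\ge1$.

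For $|z|\le2R$ we have $|\ell_l(h(z))|\le A|w_l|$. Hence $|\Phi|\le ae^{A\lambda}$ on this disc, and $|\Phi|\le\|g\|_\infty e^{A\lambda}$ on $[-1,1]$. At $z_*$ only the $j$th term of $g$ survives. Since $|\cosh\zeta|\ge|\operatorname{Re}\zeta|$,

$$|\Phi(z_*)|=a\prod_{l\ne j}|\cosh\ell_l(h(z_*))|\ge a(cm^{-2})^{M-1}\ge ae^{-A\lambda}.$$

Now (T2) gives $a\le e^{A\lambda}\|g\|_\infty^\vartheta a^{1-\vartheta}$, which proves (13).

*Step 4: gradients of tanh networks.* The derivative of $s\mapsto\tanh(|w_l|s+b_l)$ is holomorphic and bounded by $2W$ for $|\operatorname{Im}s|\le1/(2W)$. Approximate it by (T5) and integrate. This approximates $\psi_l$ and its gradient on $\mathcal H$ by a polynomial of degree $k$ and its gradient, with error at most $AW^2e^{-ck/W}$.

By (13), some $k\le AW\lambda$ gives a polynomial $p$ with $|g-p|+|\nabla g-\nabla p|\le\|g\|_\infty$ on $\mathcal H$. In particular $\|p\|_\infty\le2\|g\|_\infty$. The gradient inequality in (T5) yields $|\nabla g|\le AW^2\lambda^2\|g\|_\infty\le D\|g\|_\infty$ on $\mathcal H$. ∎

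We pass to the training states as in Cohen et al. (2013), adding a union bound because the layer depends on the data.

**Lemma 7.** *Under the hypotheses of Theorem 3(a), with probability at least $1-3\delta/4$, the coupling of Lemma 5 succeeds, (10) holds, and*

$$N\Sigma\preceq4G,\qquad G'\preceq12\|\mathcal K\|^2G\ \text{ if }\mathcal K\text{ is bounded}.\tag{14}$$

*Proof.* For $M\ge M_0$, Lemmas 5 and 6 give the coupling and (10) with probability at least $1-\delta/2$.

Fix one of the at most $N^{2M}$ lists of index pairs, and condition on the states it uses. Suppose its layer satisfies (10), that is, $P(h)\preceq\Gamma^2\Sigma$ on $\mathcal H$. The other $N'\ge N/2$ states are independent with law $\mu$. Apply (T1) with $\rho=2\Gamma^2/N$. Their contribution to $G$ is at least $N'\Sigma/2\succeq N\Sigma/4$. If $\mathcal K$ is bounded, then $\|\mathcal K\|\ge1$, and their contribution to $G'$ is at most $2\|\mathcal K\|^2N'\Sigma$. The conditioned states add at most $2M\Gamma^2\Sigma\preceq N\Sigma$ to $G'$. These bounds imply (14).

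The probability that (14) fails for some list satisfying (10) is at most $2MN^{2M}e^{-N/(16\Gamma^2)}$. For $N\ge m^{2d+4}$ and large $M$ we have $N/(16\Gamma^2)\ge m^{3/2}\log N$, so this probability is at most $\delta/4$. ∎

*Proof of Theorem 3.* For (a), Lemma 7 gives $\|g\|_\infty\le2\Gamma N^{-1/2}|g(H)|$ for $g\in V_M$. Take best uniform approximations $v_t$, and set $e_t=\|g_t\|_\infty+\|r_t\|_\infty$ and $e_{-1}=0$. Since the outputs $H'$ lie in $\mathcal H$, (5) gives

$$e_t\le2\Gamma e_{t-1}+(2\Gamma+1)E_M(u_t).$$

For large $M$ we have $2\Gamma+1\le m^{d+2}$, and (4) follows by induction.

For (b), take $\delta=M^{-1/(2d+4)}$, so that (14) holds with probability tending to one. Fix $\epsilon>0$ and continuous functions $\varphi_k$ with $\|u_k-\varphi_k\|_2\le\epsilon$ for $k\le t$. The law $\pi$ has full support. By Lemmas 4 and 5, with probability tending to one there are $v_k\in V_M$ with $\|v_k-\varphi_k\|_\infty\le\epsilon$. The law of large numbers, applied to the fixed functions $u_k-\varphi_k$, gives

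$$N^{-1/2}\big(|r_k(H)|+|r_k(H')|\big)\le(3+\|\mathcal K\|)\epsilon+o_{\mathbb P}(1).$$

By (6) and (14), the error is at most a constant times $\epsilon$, plus $o_{\mathbb P}(1)$. The constant depends only on $t$ and $\|\mathcal K\|$. ∎

The same argument proves the remark after Theorem 3. For a fixed layer and arbitrary $\mu$, the vectors $\mathcal F_M(h_n)$ lie almost surely in the range of $\Sigma$. So do the vectors $\mathcal F_M(F(h_n))$ when $\mathcal K$ is bounded. The law of large numbers on this range gives (14) for all large $N$.

### B.3 Smooth and analytic systems

**Lemma 8.** *Let $\sigma=\tanh$, and let the pairs be independent with a fixed absolutely continuous law. There is $c>0$ such that the following holds for large $M$ with probability at least $1-e^{-cM}$, where $\Omega=cM^{1/d}$. Every real function $u$ on $\mathcal H$ of the form $u(h)=\int\hat u(\xi)e^{\mathrm i\xi\cdot h}\,d\xi$ with $\hat u\in L^1$ satisfies*

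$$E_M(u)\le e^{-\Omega}\int_{|\xi|\le\Omega}|\hat u|+\int_{|\xi|>\Omega}|\hat u|.\tag{15}$$

*Proof.* Let $\nu$ be any signed measure on $\mathcal H$ of total variation at most one that annihilates $V_M$. By duality, it suffices to show that $|\int e^{\mathrm i\xi\cdot h}\,d\nu|\le e^{-\Omega}$ for $|\xi|\le\Omega$, on an event independent of $\nu$.

The parameter $\theta=(w,b)$ has a density. Indeed, $y-x\mapsto w$ is a diffeomorphism away from zero, and for fixed $w$ the bias is a nonconstant affine function of $x$. Choose a bounded set $\Theta$ of probability at least $1/2$ on which this density is bounded.

Write $\psi_\theta(h)=\tanh(w\cdot h+b)$ and $\Phi(\theta)=\int\psi_\theta\,d\nu$. For $\theta\in\Theta$, the neuron is holomorphic and bounded by one on a fixed neighborhood of a cube containing $\mathcal H$. Interpolation at $k^d$ tensor Chebyshev nodes therefore has error at most $\eta=Ae^{-ck}$. Let $\mathcal S$ be the span of the $k^d$ functions $\theta\mapsto\psi_\theta(z)$, where $z$ is a node. This space does not depend on $\nu$. Integrating the interpolant against $\nu$ gives $\tilde\Phi\in\mathcal S$ with $|\Phi-\tilde\Phi|\le\eta$ on $\Theta$.

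Take $k=\lfloor c_1M^{1/d}\rfloor$ with $c_1$ small, and work on the event of (T4). Since $\Phi$ vanishes at all sampled parameters, neither of the sets $\Theta\cap\{\pm\tilde\Phi>\eta\}$ contains a sample. Each thus has probability at most $1/8$. So $|\Phi|\le2\eta$ on a subset of $\Theta$ of probability at least $1/4$, and hence of volume at least $c$.

The function $\Phi$ is holomorphic and bounded by one on a fixed tube around $\mathbb R^{d+1}$. By (T3), $|\Phi|\le Ae^{-ck}$ on a fixed real ball about the origin containing $\Theta$. For a unit vector $\omega$, apply a rescaled (T2) in each variable of $\Phi(s\omega,b)$. This gives a bound of the same form for complex $s,b$ in a fixed small bidisc. Cauchy's estimates and (9) then yield

$$\Big|\int(\omega\cdot h)^l\,d\nu\Big|\le A^{l+1}e^{-ck}\qquad(l\ge0).$$

Summing the exponential series gives $|\int e^{\mathrm i\xi\cdot h}\,d\nu|\le Ae^{A|\xi|-ck}$. The claim follows with $\Omega$ a small multiple of $M^{1/d}$. ∎

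*Proof of Corollary 4.* In the setting of Theorem 3, intersect the event of Lemma 7 with that of Lemma 8 for the coupled pairs. Since $e^{-cM}\le\delta/4$ for large $M$, both (4) and (15) hold with probability at least $1-\delta$. Note that $m\le M^3$.

If $F$ and $f$ are smooth, each $u_k$ has a compactly supported smooth extension. By (15), $E_M(u_k)$ decays faster than any power of $M$. With (4), this proves the first statement.

If they are analytic, choose $\rho_0\le1$ and $L\ge1$ so that both are holomorphic and bounded within distance $\rho_0$ of $\mathcal H$, and

$$|F(z)-F(h)|\le L|z-h|\qquad(h\in\mathcal H,\ |z-h|<\rho_0).$$

For $k\le t$, the function $u_k$ is then holomorphic and bounded by $A$ within distance $\rho=\rho_0L^{-t}$ of $\mathcal H$.

Given an integer $s\ge1$, convolve the indicator of the real $\rho/4$-neighborhood of $\mathcal H$ with $s$ copies of a standard mollifier of radius $\rho/(4s)$. The result $\chi$ equals one on $\mathcal H$ and is supported in the $\rho/2$-neighborhood. Its directional derivatives of order $l\le s$ are at most $(As/\rho)^l$, because each derivative can be placed on a different mollifier.

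By Cauchy's estimates and Leibniz's rule, the directional derivatives of $\chi u_k$ of order $s$ are at most $A(A_1s/\rho)^s$ for a constant $A_1$. Hence

$$|\widehat{\chi u_k}(\xi)|\le A\min\Big\{1,\Big(\frac{A_1s}{\rho|\xi|}\Big)^s\Big\}.$$

Choose $s=\lfloor\rho\Omega/(eA_1)\rfloor$. If $s>d$, then (15) gives

$$E_M(u_k)\le A\Omega^d(e^{-\Omega}+e^{-s})\le AM\exp(-cL^{-t}M^{1/d}).$$

If $s\le d$, then $\rho\Omega$ is bounded, and the final bound follows from $E_M(u_k)\le\|f\|_\infty$. Substituting into (4) proves the second statement. The same bound on $E_M(u_k)$ holds for uniform pairs, by Lemma 8, and substituting it into (3) proves the last statement. ∎
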